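# Task Reuse in Simulation Experiments for Large Language Model Policy Optimization: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies for large language models (LLMs) are often selected by pairwise comparisons, each made on a new task. We determine the data requirement of this problem when tasks differ in what they reward. A policy consists of $d$ binary design choices. Each task has its own linear Bradley–Terry parameter, of norm at most $B$, drawn from an arbitrary unknown distribution. An experiment may make at most $r$ comparisons on any task. When $B$ and the inverse accuracy grow polynomially in $d$, we establish a sharp threshold at $r=d\log_2B$. If $r=\alpha d\log_2B$ with $0<\alpha<1$, the minimax number of tasks is $\exp(B^{2(1-\alpha)+o(1)})$. If $\alpha>1$, it is polynomial in $d$. For a large enough constant $\alpha$, the total number of comparisons is within a factor $O(\log d)$ of what is necessary even when all tasks are identical.

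## 1. Introduction

An organization that deploys an LLM must decide which instructions, guardrails and decoding options to switch on. A few dozen such choices produce billions of policies, so an experiment that selects among them must exploit structure.

Hu et al. (2026) cast this problem as an adaptive simulation experiment. Each iteration draws a new task, runs two policies and asks a judge which response is better. The target is the policy with the largest worst-case win rate. For large policy spaces, they assume that the win rates, averaged over tasks, follow a single linear Bradley–Terry model.

However, an instruction that helps with arithmetic may hurt in customer service, and an average of Bradley–Terry models is generally not a Bradley–Terry model. We therefore ask whether structure still makes selection tractable when it holds only within each task. There are three difficulties.

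1. **Unknown heterogeneity.** The task distribution is nonparametric, and there are exponentially many win rates.
2. **Saturated comparisons.** Two typical policies have very different scores on a task, so their comparison reveals little more than a sign.
3. **Bias.** Averaging over tasks does not remove the bias of a model fitted to each task.

The answer depends on a quantity that Hu et al. fix at one: the number $r$ of comparisons per task. Our contributions are as follows.

- We prove that every valid experiment needs $\exp(\Omega(B^24^{-r/d}))$ tasks, up to a factor of order $d$. For design choices with effects of constant size, the fresh-task protocol is thus exponentially expensive.
- We construct an experiment, TR-PO, that matches this exponent up to a factor $B^{o(1)}$. This locates the threshold for polynomial cost at $r=d\log_2B$, including the leading constant.
- We show that, at a constant multiple of the threshold, arbitrary heterogeneity costs only a logarithmic factor in total comparisons.

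### 1.1. Literature Review

**Ranking and Selection.** Reusing a task is a form of common random numbers, a classical tool for variance reduction (Nelson and Matejcik 1995). Here its benefit is exponential. Saad et al. (2026) give finite-confidence bounds for finding a Condorcet winner in an unstructured preference matrix. Those bounds are at least linear in the number of policies, which is $2^d$ in our setting.

**Heterogeneous Preferences.** Two recent papers are closest to ours. Aiyer and Shao (2026) show that $\Theta(\log(1/\epsilon))$ comparisons per task are necessary and sufficient to rank models by mean utility at gap $\epsilon$. Ge et al. (2026) show that, given a rich query set, two comparisons per user identify a distribution of linear utilities. Their lower bounds concern identifiability. Our win rates are already identifiable at $r=1$, and our threshold separates exponential from polynomial cost. We know of no earlier threshold of this kind for preference-based selection.

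**Methods.** Our lower bound hides a periodic perturbation in an unknown direction, as do Diakonikolas et al. (2017) and Bruna et al. (2021). Shamir (2014) and Dudeja and Hsu (2024) study hidden directions under communication limits. The experiment borrows inverse binomial sampling (DeGroot 1959), dependent rounding (Srinivasan 2001), the Poisson estimator (Beskos et al. 2006) and the imprecise-comparison viewpoint of Ajtai et al. (2016). The series behind Lemma 1 is also used by Aiyer and Shao.

Section 2 gives the model, Section 3 the lower bounds, and Section 4 the experiment and the threshold. Section 5 concludes. Proofs are in the Electronic Companion.

## 2. Policy Optimization with Task Reuse

A policy is a vector $x\in\{0,1\}^d$. Tasks are independent draws from an unknown distribution $\nu$ on
$$\Theta_B=\{\theta\in[-1,1]^d:\|\theta\|\le B\},$$
where $\|\cdot\|$ is the Euclidean norm. The parameter $\theta$ is not observed.

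Each comparison generates two new responses. On task $\theta$, policy $x$ beats $y$ with probability $\sigma(\theta^\top(x-y))$, where $\sigma(t)=1/(1+e^{-t})$. Outcomes are conditionally independent given the tasks. Every $z\in\mathcal Z=\{-1,0,1\}^d$ is a difference of two policies, so we also speak of querying $z$.

For a candidate set $\mathcal K\subseteq\{0,1\}^d$, define
$$\mu(x,y)=\mathbb E_\nu\,\sigma(\theta^\top(x-y)),\qquad V(x)=\min_{y\in\mathcal K\setminus\{x\}}\mu(x,y).$$
As in Hu et al., the best policy maximizes $V$. A candidate is *$\epsilon$-optimal* if its value is within $\epsilon$ of the maximum. It is a *Condorcet winner* if its value exceeds $1/2$.

At each step, an experiment opens a new task or returns to an old one, and compares any two policies on it. All choices may be adaptive, but no task receives more than $r$ comparisons. Let $N$ and $\tau$ be the total numbers of tasks and comparisons, so $N\le\tau\le rN$.

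**Definition 1.** An experiment is *$(\epsilon,\delta)$-PAC* if, for every $\nu$, it stops almost surely and returns an $\epsilon$-optimal candidate with probability at least $1-\delta$. Let $N^\star(r)$ be the infimum of $\sup_\nu\mathbb E_\nu N$ over such experiments for $\mathcal K=\{0,1\}^d$.

**Assumption 1.** For a fixed $A\ge2$,
$$d^{1/A}\le B\le\sqrt d,\qquad d^{-A}\le\epsilon\le\frac1{250\sqrt d},\qquad 0<\delta\le0.1.$$

Asymptotic statements are for $d\to\infty$. Constants $c,C>0$ depend only on $A$ and may change from line to line. A quantity is *negligible* if it is $O(d^{-j})$ for every $j$, uniformly over tasks.

Both bounds use the classical identity
$$\sigma(t)=\frac12+\int_0^\infty\frac{\sin\omega t}{\sinh\pi\omega}\,d\omega.\tag{1}$$

## 3. Fundamental Data Requirements

Let $\mathcal M$ be the set of policies with exactly $\lfloor d/2\rfloor$ ones, and let $\mathrm{kl}$ denote binary relative entropy.

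**Theorem 1.** *Let $d$ exceed an absolute constant, $\log d\le B\le\sqrt d$, and $\delta<1/2$. Suppose an experiment is $(\epsilon,\delta)$-PAC in one of two settings:*

*(i) $\mathcal K=\{0,1\}^d$ and $0\le\epsilon\le1/(250\sqrt d)$;*

*(ii) $\mathcal K=\{0\}\cup\mathcal M$ and $0\le\epsilon\le1/(250B)$, with the guarantee required only when a Condorcet winner exists.*

*Then, on a fixed instance $\nu_0$ that has a Condorcet winner,*
$$\mathbb E_{\nu_0}N\ \ge\ \frac1{8d}\exp\!\Big(\frac{B^2\,4^{-r/d}}{200}\Big)\,\mathrm{kl}(\delta,1-\delta).$$

The reason is that $r$ binary answers locate $\theta$ only to within a distance of about $B2^{-r/d}$. This uncertainty hides an oscillation of $\nu$ in an unknown direction, and that oscillation changes the best policy. The proof applies to arbitrary yes/no questions about a task.

**Remark 1.** On the full cube, a promised Condorcet winner is determined by comparisons that change one design choice. Setting (ii) shows that this shortcut fails for general candidate sets. With $\epsilon=0$, it is the correctness requirement of Hu et al.

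The next bound is the benchmark without heterogeneity. It follows from a standard hypercube argument (cf. Lattimore and Szepesvári 2020, Chapter 24).

**Proposition 1.** *Under Assumption 1, every $(\epsilon,\delta)$-PAC experiment for $\mathcal K=\{0,1\}^d$ has $\mathbb E_\nu\tau\ge d^2/(2000\epsilon^2)$ for some point mass $\nu$, whatever $r$ is.*

## 4. Adaptive Simulation Experiment

On each task, the experiment first computes a coarse estimate of $\theta$. It then takes nearly unbiased measurements of the remaining error and converts them into nearly unbiased estimates of all win probabilities. Assumption 1 holds in this section, except in Proposition 2.

### 4.1. Parameter Estimation

To measure a score difference, query $z$ until an outcome differs from the first one or $G$ comparisons have been made. Let $J$ be the length of the initial run. Set $Y(z)=\pm\sum_{j\le J}1/j$, with the plus sign for a run of wins. Put $Y(0)=0$.

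**Lemma 1.** *Let $t=\theta^\top z$. Then $|Y|\le1+\log G$, the expected number of comparisons is at most $3e^{|t|}$, and*
$$\mathbb EY^2\le(2+|t|)^2,\qquad|\mathbb EY-t|\le2e^{|t|}\exp(-Ge^{-|t|}/2).$$

This measurement is efficient only for nearly tied policies. We construct such pairs by rounding.

**Lemma 2.** *For $b\in[-2,2]^d$ and $g\in[-1,1]^d$, one can sample $Z\in\mathcal Z$ with $\mathbb EZ=g$, $|b^\top(Z-g)|\le2$, and*
$$\mathbb E\,e^{q^\top(Z-g)}\le\exp\Big(e^{2\|q\|_\infty}\sum_jq_j^2|g_j|\Big)\quad\text{for all }q\in\mathbb R^d.$$

**Definition 2.** A vector $b\in[-2,2]^d$ is an *$s$-pilot* for $\theta$ if $\|b-\beta\theta\|\le s$ for some $\beta$ with $|\beta-1|\le d^{-1/3}$.

Fix $\eta\in(0,0.1]$ and $G=\lceil d^\eta\rceil$. Given $b\in[-2,2]^d$ and $1\le s\le\sqrt d$, put $R^2=\|b\|^2+s^2$ and $w=b/R^2$. For $g\in[-1,1]^d$, let $W(g)=Y(Z)-b^\top Z$, where $Z$ is a new rounding of $g$.

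Let $\tilde h$ have independent coordinates that equal $+1$ or $-1$ with probability $1/(2s^2)$ each, and zero otherwise. Define
$$h=\tilde h\,\mathbb I\{|b^\top\tilde h|\le3R/s\},\qquad\Sigma=\mathbb E\,hh^\top,\qquad g=\frac{h-(b^\top h)w}{7}.$$
A *probe* is the random vector
$$\xi=\xi'+W(w)\,b,\qquad\text{where }\xi'=7\,W(g)\,\Sigma^{-1}h.$$

**Lemma 3.** *The probe is well defined and uses at most $2G$ comparisons. For all $q\in\mathbb R^d$, the following hold.*

*(a) For every $b$, we have $|W(w)|\le C\log d$, $\|\xi'\|\le Cs^2\sqrt d\log d$, and $\mathbb E(q^\top\xi')^2\le Cs^2\|q\|^2\log^2d$.*

*(b) If $b$ is an $s$-pilot, then $\mathbb EW(w)^2\le C$ and $\mathbb E(q^\top\xi')^2\le Cs^2\|q\|^2$. Moreover, the expected number of comparisons is at most $C$, and $\|\mathbb E\xi-(\theta-b)\|$ is negligible.*

The next lemma supplies the sharp constant: each comparison yields essentially one full bit about $\theta$.

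**Lemma 4.** *Let $s=1$ or $\log^6d\le s\le B$. There is a procedure that always makes at most $d\log_2(B/s)+o(d\log d)$ comparisons and returns $b\in[-2,2]^d$. For every $\theta\in\Theta_B$, its output is an $s$-pilot except with negligible probability.*

It remains to pass through the nonlinear function $\sigma$ without introducing bias.

**Lemma 5.** *Let $X_1,X_2,\dots$ be i.i.d. real variables, let $M\sim\mathrm{Poisson}(n)$ be independent of them, and put $v=\mathbb EX_1^2/n<\infty$. For $t_0\in\mathbb R$ and $T\ge1$, define*
$$\hat p=\frac12+\int_0^T\frac{\operatorname{Im}\big[e^{i\omega t_0}\prod_{l\le M}(1+i\omega X_l/n)\big]}{\sinh\pi\omega}\,d\omega.\tag{2}$$
*Then $|\mathbb E\hat p-\sigma(t_0+\mathbb EX_1)|\le e^{-\pi T}$ and $\operatorname{Var}\hat p\le e^{2vT^2}$. If $vT\le1$, then $\operatorname{Var}\hat p\le1$.*

### 4.2. Experiment Design

The experiment has parameters $\eta,s,n,m$, which are specified in Section EC.8.

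**Task-Reusing Policy Optimization (TR-PO)**

**Step 1. Initialization:** Set $T=A\log d$. Draw $\lceil7(d+\log(1/\delta))\rceil$ batches of $m$ tasks, and apply Steps 2–4 to each task.

**Step 2. Parameter estimation:** Compute $b$ by Lemma 4.

**Step 3. Data collection:** Draw $M\sim\mathrm{Poisson}(n)$ and run independent probes $\xi_1,\dots,\xi_M$. If the task would exceed $r$ comparisons, abandon it and set $\hat p(z)=1/2$ for all $z$.

**Step 4. Win probabilities:** If $|b^\top z|>2s\sqrt d$, set $\hat p(z)=\mathbb I\{b^\top z>0\}$. Otherwise use (2) with $t_0=b^\top z$ and $X_l=z^\top\xi_l$.

**Step 5. Decision:** Let $\hat\mu(x,y)$ be the median of the batch means of $\hat p(x-y)$. Return a maximin candidate for $\hat\mu$.

### 4.3. Optimality Analysis

**Theorem 2.** *Fix $\alpha>0$ and let $r=\lfloor\alpha d\log_2B\rfloor$. For all large $d$, TR-PO estimates all win rates simultaneously to within $\epsilon/2$ with probability at least $1-\delta$. Hence it is $(\epsilon,\delta)$-PAC for every $\mathcal K$. It uses*
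$$N\le CF\,\frac{d+\log(1/\delta)}{\epsilon^2},\qquad F=\begin{cases}\exp\big(B^{2(1-\alpha)+o(1)}\big),&\alpha\le1,\\ d^{\,C/(\alpha-1)},&1<\alpha<\alpha_0,\\ 1,&\alpha\ge\alpha_0,\end{cases}$$
*where $\alpha_0$ depends only on $A$.*

Combining the bounds gives our main result.

**Theorem 3 (Sharp threshold).** *Under Assumption 1, fix $\delta$ and $\alpha$, and let $r=\lfloor\alpha d\log_2B\rfloor$.*

*(a) If $0<\alpha<1$, then $N^\star(r)=\exp\big(B^{2(1-\alpha)+o(1)}\big)$.*

*(b) If $\alpha>1$, then $N^\star(r)\le d^{O(1)}$.*

*(c) If $\alpha=\alpha_0$, then TR-PO makes $O(d^2\epsilon^{-2}\log d)$ comparisons. This is within a factor $O(\log d)$ of the number needed when all tasks are identical.*

For example, when effects range freely over $[-1,1]$, we have $B=\sqrt d$ and the threshold is $\tfrac12d\log_2d$. With $O(d)$ comparisons per task, Theorem 1 forces $e^{\Omega(d)}$ tasks.

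The estimator also applies to arbitrary features when score differences are bounded.

**Proposition 2.** *Let $K$ policies have features $x_1,\dots,x_K\in\mathbb R^d$, with $|\theta^\top(x_i-x_j)|\le S$ on every task. For any $\epsilon,\delta\in(0,1/2)$, there is an $(\epsilon,\delta)$-PAC experiment with $O(\epsilon^{-2}\log(K/\delta))$ tasks and $r\le C_S\,d\log^2(8d/\epsilon)$, where $C_S$ depends only on $S$.*

## 5. Conclusion

When tasks differ, the number of comparisons per task decides whether a combinatorial policy space can be searched with a polynomial amount of data. Below $d\log_2B$ by a constant factor, no sampling rule achieves this. Above it by a constant factor, TR-PO does.

Our results are asymptotic and concern data rather than computation, since Step 5 may require enumeration. Exact thresholds for general features, for constant accuracy and for an unknown link function remain open.

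# Electronic Companion: Proofs of Statements

We use the bound $\sigma(t)-\tfrac12\ge0.23\min(t,1)$ for $t\ge0$.

## EC.1. Proof of Theorem 1

**Instances.** Put $a=B/\sqrt d$, $k=\lfloor d/2\rfloor$ and $\gamma=1/(100B)$. Let $U$ be uniform on $[-a,a]^d\subseteq\Theta_B$. For $v\in\mathcal M$, let $U_v$ have density $1+\frac12\sin(\theta^\top v)$ with respect to $U$. Writing $\mathsf D$ for a point mass, set
$$\nu_0=(1-\gamma)U+\gamma\mathsf D(-a\mathbf 1),\qquad\nu_v=(1-\gamma)U_v+\gamma\mathsf D(-a\mathbf 1).$$

Under $U$, all win rates equal $1/2$. Hence $|\mu_0-\frac12|\le\gamma/2$, and the policies in $\mathcal M$ are tied under $\nu_0$.

Policy $0$ beats every other candidate under $\nu_0$. Its margin is at least $0.23\gamma a$ in setting (i), and at least $0.23\gamma$ in setting (ii) because $ak\ge1$. Since $\epsilon\le0.4\gamma a$ and $\epsilon\le0.4\gamma$ respectively, policy $0$ is the only $\epsilon$-optimal candidate.

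**Effect of the perturbation.** We have $\mu_v(x,y)=\mu_0(x,y)+\frac{1-\gamma}2I_v(x-y)$, where by (1)
$$I_v(z)=\mathbb E_U[\sin(\theta^\top v)\sigma(\theta^\top z)]=\int_0^\infty\frac{f(\omega)}{\sinh\pi\omega}\,d\omega,$$
$$f(\omega)=\mathbb E_U[\sin(\theta^\top v)\sin(\omega\theta^\top z)]=\tfrac12\big[\Phi(v-\omega z)-\Phi(v+\omega z)\big].$$
Here $\Phi(u)=\prod_j\phi(u_j)$ and $\phi(t)=\sin(at)/(at)$.

For $|t|\ge1/2$ we have $|\phi(t)|\le e^{-a^2/24}$. So if at least $\lfloor k/2\rfloor$ entries of $u$ have modulus at least $1/2$, then $|\Phi(u)|\le\psi:=e^{-B^2/100}$. Also $|f(\omega)|\le\omega d$, and
$$\int_0^\infty\frac{\min(\psi,\omega d)}{\sinh\pi\omega}\,d\omega\le\sqrt{\psi d}\int_0^\infty\frac{\sqrt\omega}{\sinh\pi\omega}\,d\omega\le\sqrt{\psi d}=:\kappa.$$
The number $\kappa$ is negligible because $B\ge\log d$. We obtain three estimates.

1. Let $z=v$. Then $f\ge-\psi$ everywhere, since $\phi>0$ on $[-\frac12,\frac12]$. On $[1-1/(a\sqrt k),1]$ we have $\phi(1-\omega)^k\ge(1-\frac1{6k})^k\ge\frac56$, so $f\ge0.4$ there, while $\sinh\pi\omega\le12$. Thus $I_v(v)\ge0.4\sqrt2/(12B)-\kappa\ge4\gamma$. It follows that $\mu_v(v,0)\ge\frac12+1.4\gamma$.

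2. Let $x_v$ retain exactly $\lfloor k/2\rfloor$ of the ones of $v$, and let $z=x_v-y$ for any policy $y$. Then $z_j\ge0$ on the retained ones and $z_j\le0$ on the other ones of $v$. For every real $\omega$, we have $1+\omega z_j\ge1$ throughout one of these two groups. Hence $|I_v(x_v-y)|\le\kappa$.

3. Let $z=v-y$ with $y\in\mathcal M$. For some $j$, the vector $v+\omega z$ has $k-j$ entries $1$, $j$ entries $1+\omega$, and $j$ entries $-\omega$. At least $k$ entries therefore have modulus at least $1/2$. Hence $|I_v(v-y)|\le\kappa$.

In setting (i), estimates 1 and 2 give $V(0)\le\frac12-1.4\gamma$ and $V(x_v)\ge\frac12-0.6\gamma$ under $\nu_v$. So policy $0$ is not $\epsilon$-optimal.

In setting (ii), replace $\nu_v$ by $(1-\lambda)\nu_v+\lambda\mathsf D(a(2v-\mathbf 1))$, with $\lambda=3\kappa/a$. By estimate 3, $v$ now beats every other member of $\mathcal M$ with margin at least $0.23a\lambda-\kappa/2>0$. It still beats $0$ with margin at least $1.4\gamma$. Thus $v$ is a Condorcet winner, and $0$ is not $\epsilon$-optimal.

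**Information in one task.** Consider a decision tree of depth at most $r$ applied to one task. Let $L_\ell(\theta)$ be the probability of reaching leaf $\ell$, and put $p_\ell=\mathbb E_UL_\ell$. Let $P_0$ and $P_v$ be the leaf distributions under $\nu_0$ and the unmodified $\nu_v$.

Since $P_v(\ell)\ge(1-\gamma)p_\ell/2$, bounding relative entropy by the chi-squared divergence gives
$$\mathrm{KL}(P_0\|P_v)\le\frac12\sum_\ell\frac{|\mathbb E_U[L_\ell(\theta)e^{i\theta^\top v}]|^2}{p_\ell}=\frac12\mathbb E\,e^{i(\theta-\theta')^\top v}.$$
Here $(\theta,\theta')$ has density $\sum_\ell L_\ell(\theta)L_\ell(\theta')/p_\ell$ with respect to $U\otimes U$.

The right side is nonnegative for every $v\in\{0,1\}^d$. Its average over the cube is at most
$$\frac12\mathbb E\prod_j\cos\frac{\theta_j-\theta'_j}2\le\frac12\mathbb E\,e^{-\|\theta-\theta'\|^2/8}.$$

Put $\varrho=B2^{-r/d}/3$. A ball of radius $\varrho$ has volume at most $(\varrho\sqrt{2\pi e/d})^d$, so its $U$-measure is at most $2^{-r}e^{-d/3}$. Bounding $L_\ell(\theta')$ by one and summing over at most $2^r$ leaves yields
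$$\mathbb P(\|\theta-\theta'\|\le\varrho)\le e^{-d/3}.$$
The average over the cube is therefore at most $\exp(-B^24^{-r/d}/72)$.

Restricting the average to $\mathcal M$ costs a factor of at most $d+1$. The modification in setting (ii) adds at most $-\log(1-\lambda)\le6de^{-B^2/200}$. In both settings,
$$\frac1{|\mathcal M|}\sum_{v\in\mathcal M}\mathrm{KL}(P_0\|P_v)\le\Gamma:=8d\exp(-B^24^{-r/d}/200).$$

**Summing over tasks.** Assume $\mathbb E_{\nu_0}N<\infty$. The log-likelihood ratio of the full record is the sum, over opened tasks, of the log-likelihood ratios of their records. Each term is bounded above, so we may take expectations term by term.

Condition on the experiment's internal randomness and on the parameters and noise of all tasks other than task $t$. This determines whether task $t$ is opened. It also turns the treatment of task $t$ into a decision tree of depth at most $r$.

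Hence the relative entropy of the full record, averaged over $v$, is at most $\Gamma\,\mathbb E_{\nu_0}N$. On the other hand, the experiment returns $0$ with probability at least $1-\delta$ under $\nu_0$ and at most $\delta$ under each alternative. By data processing, each relative entropy is at least $\mathrm{kl}(\delta,1-\delta)$. ∎

## EC.2. Proof of Proposition 1

Take $\theta\in\{-a,a\}^d$ with $a=50\epsilon/d$. The best policy has value above $1/2$, and a policy at Hamming distance $j\ge1$ from it has value $\sigma(-aj)$. An $\epsilon$-optimal policy thus has $j\le d/10$. The expected Hamming error of the output is therefore at most $0.2d$.

By averaging, some two parameters that differ in one coordinate have error probabilities on that coordinate summing to at most $0.4$. Their record distributions are at total variation distance at least $0.6$. Pinsker's inequality gives relative entropy at least $0.72$. One comparison contributes at most $(2a)^2/8$, so $\mathbb E\tau\ge1.44/a^2$. ∎

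## EC.3. Proof of Lemma 1

Let $p=\sigma(t)$. Then
$$\mathbb EY=\sum_{j\le G}\frac{p^j-(1-p)^j}j,$$
and the infinite series equals $t$. Its tail is at most $\sigma(|t|)^G/\sigma(-|t|)$ in modulus. Since $\sigma(-|t|)\ge e^{-|t|}/2$, the bias bound follows.

Next, $\mathbb EJ\le e^t+e^{-t}$, and at most $J+1$ comparisons are made. Finally, $|Y|\le1+\log J$, and $(1+\log x)^2$ is concave on $x\ge1$. Jensen's inequality bounds the second moment. ∎

## EC.4. Proof of Lemma 2

After flipping coordinate signs, assume $b\ge0$. Start from the fractional parts $f=g-\lfloor g\rfloor$.

While two fractional coordinates $i,j$ have $b_i,b_j>0$, move $(f_i,f_j)$ along $\pm(b_j,-b_i)$ until one of them becomes integral. Choose the direction at random so that the move has mean zero. Then round the remaining coordinates independently and without bias, and put $Z=\lfloor g\rfloor+f$.

Clearly $\mathbb EZ=g$. Pair moves preserve $b^\top f$, and at most one remaining coordinate has $b_j>0$. Hence $|b^\top(Z-g)|\le2$.

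Suppose all entries of $q$ have the same sign. Then $\prod_j(1+(e^{q_j}-1)f_j)$ is a supermartingale, because the two increments of a pair move have opposite signs. Its final value is $e^{q^\top f}$. So $\mathbb Ee^{q^\top(Z-g)}$ is at most its value under independent rounding. Since $\operatorname{Var}Z_j\le|g_j|$, that value is at most
$$\exp\Big(\tfrac12e^{\|q\|_\infty}\sum_jq_j^2|g_j|\Big).$$
For general $q$, split it into positive and negative parts and apply Cauchy–Schwarz. ∎

Letting $q\to0$ along a ray also gives $\mathbb E(q^\top(Z-g))^2\le2\sum_jq_j^2|g_j|$.

## EC.5. Proof of Lemma 3

Put $\rho=s^{-2}$. Direct expansion gives, for all $q,u\in\mathbb R^d$,
$$\max\Big\{\mathbb E\big[(q^\top\tilde h)^2(u^\top\tilde h)^2\big],\ \mathbb E\Big[(q^\top\tilde h)^2\sum_ju_j^2\tilde h_j^2\Big]\Big\}\le\rho\|q\|^2\big(3\rho\|u\|^2+\|u\|_\infty^2\big).\tag{3}$$

**Part (a).** For $u=b$, the last factor in (3) is at most $4R^2/s^2$. The truncation defining $h$ therefore removes at most $\frac49\rho\|q\|^2$ from $\mathbb E(q^\top\tilde h)^2=\rho\|q\|^2$. Thus $\Sigma\succeq I/(2s^2)$.

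We have $\|w\|\le\min\{1/(2s),1/R\}$ and $\|w\|_\infty\le2/R^2$. Hence $|b^\top h|\,\|w\|_\infty\le6$, and both $g$ and $w$ lie in $[-1,1]^d$. Also $|b^\top w|\le1$ and $|b^\top g|=|b^\top h|s^2/(7R^2)\le1$.

Both roundings therefore satisfy $|b^\top Z|\le3$, so $|W|\le4+\log G$. Together with the bound on $\Sigma$, this proves (a).

**Part (b).** Put $u=\theta-b/\beta$. Then $\|u\|\le2s$ and $\|u\|_\infty\le4$. Let $Q=\sum_ju_j^2\tilde h_j^2$. The bounds on $w$ give
$$|u^\top w|\le1,\qquad\sum_ju_j^2|w_j|\le8,\qquad|u^\top g|\le|u^\top\tilde h|+6,\qquad\sum_ju_j^2|g_j|\le Q+24.$$

Both $u^\top\tilde h$ and $Q$ are sums of independent bounded terms. The first is centered with variance at most $4$. The second has nonnegative terms and mean at most $4$. So each of their exponential moments is bounded uniformly in $d$.

For the rounding of $g$, write
$$\theta^\top Z=b^\top Z/\beta+u^\top g+u^\top(Z-g),$$
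and likewise for $w$. Lemma 2 and Cauchy–Schwarz give, for both roundings,
$$\mathbb E\,e^{\lambda|\theta^\top Z|}\le C_\lambda\quad\text{for every }\lambda>0.\tag{4}$$

Lemma 1 and (4) bound the expected number of comparisons and $\mathbb EW(w)^2$. Lemmas 1 and 2 also give
$$\mathbb E[W(g)^2\mid\tilde h]\le C\big(1+(u^\top\tilde h)^2+Q\big).$$
Applying (3) to $\Sigma^{-1}q$ now yields $\mathbb E(q^\top\xi')^2\le C\rho\|\Sigma^{-1}q\|^2\le Cs^2\|q\|^2$.

If $Y$ were exactly unbiased, we would have $\mathbb EW(w)=w^\top(\theta-b)$ and
$$\mathbb E\xi'=\Sigma^{-1}\mathbb E[hh^\top](I-bw^\top)(\theta-b)=(I-bw^\top)(\theta-b).$$
These imply $\mathbb E\xi=\theta-b$.

By Lemma 1, the actual conditional bias of $Y$ is at most $C_jG^{-j}e^{(j+1)|\theta^\top Z|}$ for every $j$. Its expectation is negligible by (4). The multipliers $\|\Sigma^{-1}h\|$ and $\|b\|$ are polynomial in $d$, so the bias of $\xi$ is negligible. ∎

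## EC.6. Proof of Lemma 4

We build a calibrated ladder of policies and locate the points of an orthogonal design on it. Write $S(x)=\theta^\top x$ and $\Delta=\log^2d$.

If any stage exceeds its stated comparison count, stop and return $b=0$. We discard polynomially many events of negligible probability. In particular, we assume that every comparison with score gap above $\Delta$ is won by the higher-scoring policy. First let $s\ge\log^6d$.

**Design.** A Hadamard matrix of order $p+1$ exists for every prime $p\equiv3\pmod4$ (Paley 1933). By the prime number theorem for progressions, one exists of order $D$ with $d<D=(1+o(1))d$.

Normalize its first column to all ones. Keep $d$ other columns and multiply them by independent random signs. The resulting rows $h_1,\dots,h_D$ satisfy $\sum_kh_k=0$ and $\sum_kh_kh_k^\top=DI$. For the policies $x_k=(\mathbf 1+h_k)/2$ and any real $S_0$,
$$\theta=\frac2D\sum_k\big(S(x_k)-S_0\big)h_k.$$
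Estimating every $S(x_k)-S_0$ to within $s/2$ therefore estimates $\theta$ to within $s$. Projection onto $[-2,2]^d$ does not increase the error.

By Hoeffding's inequality, we may assume that the scores $S(x_k)$ span at most $B\log d$.

**Endpoints.** Run one knockout tournament advancing winners and one advancing losers. With fewer than $2D$ comparisons, these find design points $x^+$ and $x^-$. Their scores are within $\Delta\lceil\log_2D\rceil$ of the maximum and minimum, since each round loses at most $\Delta$.

**Ladder.** Join $x^-$ to $x^+$ by changing one coordinate at a time. Consecutive scores on this path differ by at most $1$.

Say that $y$ *passes* against $a$ if it wins at least a fraction $\sigma(3/2)$ of $\lceil\Delta\rceil$ comparisons. A policy fails against itself. We may assume that passing implies $S(y)-S(a)>1$ and that failing implies $S(y)-S(a)<2$.

Set $a_0=x^-$. Given $a_j$, stop if $x^+$ fails against it. Otherwise bisect the path from $a_j$ to $x^+$ to find a failing point followed by a passing point. Call the latter $a_{j+1}$. Then
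$$1<S(a_{j+1})-S(a_j)<3.$$
The ladder $a_0,\dots,a_J$ thus has $J\le B\log d$ and $S(a_J)>S(x^+)-2$. Building it takes $O(\sqrt d\log^4d)$ comparisons.

**Calibration.** Estimate each $S(a_{j+1})-S(a_j)$ by averaging $n_0=\lceil\sqrt d/\log^4d\rceil$ measurements from Lemma 1, with cap $\lceil\Delta\rceil$. This takes $o(d)$ comparisons, and the biases are negligible.

Each measurement has modulus at most $\log d$, and $J/n_0\le\log^5d$. By Hoeffding's inequality, the partial sums estimate every $S(a_j)-S(a_0)$ to within $\log^5d$.

**Location.** For each $x_k$, bisect the index interval $[0,J]$, making one comparison with a ladder policy per step. Stop when the current interval $[j,j']$ has length at most $s/12$. Throughout the search,
$$S(a_j)-\Delta'\le S(x_k)\le S(a_{j'})+\Delta',\qquad\Delta'=\Delta\lceil\log_2D\rceil+2.$$
The calibrated score of $a_j$ therefore estimates $S(x_k)-S(a_0)$ to within $s/4+\Delta'+\log^5d\le s/2$.

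This stage takes $D(\log_2(B/s)+O(\log\log d))$ comparisons, which proves the claim for $s\ge\log^6d$.

**Refinement to $s=1$.** Start from an $s$-pilot, where $s\in[\log^6d,2\log^6d)$ is a power of two. We show that $O(d)$ comparisons halve $s$. Then $O(\log\log d)$ rounds complete the proof.

Add the average of $n=C_1d$ probes to $b$. By Lemma 3, the result is
$$b'=\theta+\zeta+\lambda b.$$
Here $\lambda$ is the centered average of the variables $W(w)$, and $\zeta$ is the centered average of the vectors $\xi'$ plus a negligible term. Hoeffding's inequality gives $|\lambda|\le d^{-1/3}$.

We use the following form of Bousquet's (2002) inequality. Let $X_l$ be i.i.d. centered vectors with $\|X_l\|\le L$ and covariance at most $vI$. With probability at least $1-e^{-t}$,
$$\Big\|\sum_{l\le n}X_l\Big\|\le2\,\mathbb E\Big\|\sum_{l\le n}X_l\Big\|+\sqrt{2nvt}+2Lt.$$
The expectation is at most $\sqrt{ndv}$. Take $v=Cs^2$, $L=Cs^2\sqrt d\log d$ and $t=\Delta$. For a large constant $C_1$, this gives $\|\zeta\|\le s/4$.

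Since $\|b-\theta\|\le s+d^{1/6}$,
$$\|b'-(1+\lambda)\theta\|\le\|\zeta\|+|\lambda|\,\|b-\theta\|\le s/2.$$
Projecting onto $[-2,2]^d$, which contains $(1+\lambda)\theta$, gives an $(s/2)$-pilot.

Each probe uses at most $2G$ comparisons, and at most $C$ in expectation. By Hoeffding's inequality, the round uses $O(d)$ comparisons except with negligible probability. ∎

## EC.7. Proof of Lemma 5

Let $\chi(\omega)$ be the expression in brackets in (2). The Poisson generating function gives
$$\mathbb E\chi(\omega)=e^{i\omega(t_0+\mathbb EX_1)},\qquad\mathbb E|\chi(\omega)|^2=e^{v\omega^2}.$$
Hence $\mathbb E|\chi-\mathbb E\chi|^2\le v\omega^2e^{v\omega^2}$. In particular, $\mathbb E|\operatorname{Im}\chi|=O(\omega)$ near zero, so Fubini's theorem applies.

By (1), the bias is at most $\int_T^\infty d\omega/\sinh\pi\omega\le e^{-\pi T}$. Minkowski's inequality gives
$$\sqrt{\operatorname{Var}\hat p}\le\sqrt v\int_0^T\frac{\omega\,e^{v\omega^2/2}}{\sinh\pi\omega}\,d\omega.$$
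Both variance bounds follow, because $\int_0^\infty\omega e^{\omega/2}/\sinh(\pi\omega)\,d\omega<1$. ∎

## EC.8. Proofs of Theorems 2 and 3

Fix $z=x-y$. In each case below, we construct an auxiliary per-task variable $\tilde p$ and a number $F'$, and set $m=\lceil160F'/\epsilon^2\rceil$. They will satisfy three properties:

1. $|\mathbb E\tilde p-\mu(x,y)|\le\epsilon/4$.
2. $\operatorname{Var}\tilde p\le F'$.
3. With probability at least $0.9$, $\tilde p=\hat p(z)$ on every task of a batch.

By Chebyshev's inequality, each batch mean is then within $\epsilon/2$ of $\mu(x,y)$ with probability at least $0.8$. The median of $L$ batches fails with probability at most $e^{-0.18L}$. A union bound over the $3^d$ differences proves the accuracy claim.

Two observations apply in both cases. Ignore the budget $r$ and condition on $(\theta,b)$.

First, by Lemma 5, the mean of the Step 4 statistic lies in $[-1,2]$ for every $b$.

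Second, if $b$ is an $s$-pilot, this mean is within $d^{-\pi A}$ plus a negligible term of $\sigma(\theta^\top z)$. When $|b^\top z|\le2s\sqrt d$, this follows from Lemmas 3(b) and 5. Otherwise $\theta^\top z$ has the sign of $b^\top z$ and modulus at least $\sqrt d/2$, so the indicator has negligible error.

**Case $\alpha\le1$.** Fix $0<\eta\le\alpha/(10A)$, and take $s=B^{1-\alpha}d^\eta$ and $n=d^{1-\eta}$. Let $\tilde p$ be the statistic computed without the budget. Property 1 follows from the two observations and Lemma 4.

Whenever (2) is used, Lemma 3(a) gives $v\le Cs^2d\log^2d/n$, even if $b$ is not a pilot. By Lemma 5 and the law of total variance, property 2 holds with
$$F'=\exp\big(B^{2(1-\alpha)}d^{4\eta}\big).$$

Step 2 uses at most $r-\eta d\log_2d+o(d\log d)$ comparisons. If $M\le2n$, Step 3 uses at most $8d$. So the budget is exceeded with probability at most $\mathbb P(M>2n)\le e^{-n/3}$. Since $\log m=O(d^{1-\alpha+4\eta})=o(n)$, property 3 holds.

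Finally, $\eta$ is arbitrary and $d\le B^A$. Letting $\eta\to0$ slowly gives the stated $F$.

**Case $\alpha>1$.** Take $\eta=0.1$, $s=1$ and $n=c(\alpha-1)d\log d$. Let $\tilde p$ be the statistic computed without the budget if $b$ is a $1$-pilot, and let $\tilde p=\sigma(\theta^\top z)$ otherwise. Property 1 again holds.

Lemma 3(b) gives $v\le Cd/n\le C/((\alpha-1)\log d)$. By Lemma 5, property 2 holds with $F'=3+d^{C/(\alpha-1)}$. For $\alpha\ge\alpha_0(A)$ we have $vT\le1$, and $F'=4$ suffices.

After Step 2, at least $\frac12(\alpha-1)d\log_2B$ comparisons remain. Given a pilot and $M\le2n$, Hoeffding's inequality shows that the probes use at most $Cn$ comparisons except with negligible probability. This fits the remaining budget when $c$ is small.

Thus $\tilde p\ne\hat p(z)$ with negligible probability. Since $m$ is polynomial in $d$, property 3 holds. This proves Theorem 2.

For Theorem 3(a), combine Theorem 2 with Theorem 1(i) and the bound $B^24^{-r/d}\ge B^{2(1-\alpha)}$. Parts (b) and (c) follow from Theorem 2, the bound $\tau\le rN$, and Proposition 1. ∎

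## EC.9. Proof of Proposition 2

Assume without loss of generality that the feature differences span $\mathbb R^d$. By Kiefer and Wolfowitz (1960), there is a random difference $Z$ whose matrix $\Sigma=\mathbb EZZ^\top$ satisfies $z^\top\Sigma^{-1}z\le d$ for all differences $z$.

Put $T=\log(8d/\epsilon)$ and $G=\lceil C_ST\rceil$, and let $X=Y(Z)\,z^\top\Sigma^{-1}Z$. For large $C_S$, Lemma 1 gives, conditionally on $\theta$,
$$|\mathbb EX-\theta^\top z|\le\epsilon/8,\qquad\mathbb EX^2\le(2+S)^2d.$$

Apply Lemma 5 with $t_0=0$ and $n=30(2+S)^2dT$. The resulting estimate of the win rate has bias at most $\epsilon/4$ and variance at most $4$. The budget $r=\lceil2nG\rceil$ is exceeded with probability at most $e^{-n/3}\le(\epsilon/8)^{40}$.

Properties 1–3 of Section EC.8 therefore hold with $F'=4$. Taking $O(\log(K/\delta))$ batches and a union bound over pairs completes the proof. ∎
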